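# One-Round Private Aggregation under Dropouts and Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning requires a server to average client vectors, ideally under differential privacy and without being trusted. Secure aggregation matches the accuracy of a trusted server, but it needs a second round to recover from failed clients. One-round alternatives have been studied since 2011, and their best possible accuracy has remained unknown. In this paper, we determine it up to absolute constants. For $N$ clients with vectors in the unit ball of $\mathbb R^p$, at most $B$ of them Byzantine, and $\rho$-zero-concentrated differential privacy with $\rho\le1$, the minimax squared error is of order
$$\min\Big\{1,\frac{(B+1)p}{\rho N^2}\Big\}+\frac{B^2}{N^2}.$$
Our main protocol adapts the random grouping that Sifaou and Li proposed for over-the-air learning. Every client contributes to two small group sums with opposite noise vectors, and the server aggregates these sums robustly. This is optimal once $p$ exceeds $B$ by a squared logarithm, and authenticated messages cover the remaining range. The converse holds for all one-round protocols with arbitrary correlated keys, and its first term is already forced by dropouts. We extend it to adaptive training with random dropouts in every round.

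## I. Introduction

The basic step of federated learning (FL) is the computation, at a central server (CS), of the mean of $N$ client vectors. A trusted CS can release this mean with squared error of order $p/(\rho N^2)$, where $p$ is the dimension and $\rho$ the privacy parameter. If every client protects its vector independently, the error is $N$ times larger [2]. Secure aggregation closes the gap by revealing only a noisy sum [3], [4]. When a client fails, however, the others must be contacted again to remove its masks. This is costly on unreliable links.

One-round protocols avoid this step by using correlated keys that are prepared before the data exist. The first such scheme could not tolerate a single failure [5]. A binary tree of groups tolerates $B$ failures and increases the squared error by a factor $B+1$, up to polylogarithmic terms [6]. Cancelling noise has been studied on graphs in [7]–[9], and under pure privacy in [10]. For $B\le N/2$ dropouts, the correlated Gaussian mechanism of Vithana et al. [11] has error $O((B+1)p/(\rho N^2))$. For Byzantine clients, CafCor [12] combines pairwise noise with a spectral filter. In our notation, its error for strongly convex losses is $O(((B+1)p+BN)/(\rho N^2))$. Malicious clients have also been considered under local privacy [13], [14], shuffling [15], and user-level privacy [16].

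These works leave open whether the factor $B+1$ is necessary. The converse in [11] concerns additive Gaussian noise and linear decoders. For general one-round protocols, the only lower bounds we know of are those valid for a trusted CS, namely $p/(\rho N^2)$ for privacy [17], [20] and $B^2/N^2$ for Byzantine inputs. They do not exclude that nonlinear encoders or cryptography make fault tolerance free.

We approach the question through an idea of Sifaou and Li [1], who consider a CS that observes only superposed signals. They form random groups, collect one noisy sum per group, and aggregate robustly across groups, since $B$ attackers can reach only a few of them. Related clustering for secure sums appears in [19]. Differential privacy is not considered in [1], and it creates a conflict. Each disjoint group needs its own privacy noise, which favors few groups. In a large group, on the other hand, an attacker can hide behind the variation of the honest data. We resolve the conflict by placing each client in two groups with opposite noise vectors.

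Our contributions are the following.

1) We give a protocol that uses only sums over random groups of logarithmic size. It replaces the term $BN$ above by $B^2$ times a squared logarithm, for arbitrary client vectors.

2) We prove that every one-round protocol pays the factor $B+1$. Together with an authenticated protocol, this gives the minimax error for all $N$, $B$, $p$ and $\rho\le1$, for both dropouts and Byzantine attacks.

3) We show that adaptively composing one-round protocols does not help when $B$ random clients drop out of each round.

Section II describes the model, and Section III presents the group protocol. Section IV contains the converse and the minimax error. Section V treats training, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

Client $n\in[N]$ holds a vector $x_n$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^p$. We write $\bar x_A$ for the mean over $A\subseteq[N]$. Throughout, $0\le B<N$, $R=N-B$, and $0<\rho\le1$. The letters $c$ and $C$ denote positive absolute constants.

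### A. One-round private aggregation

A *one-round protocol* starts from random keys $(\omega_0,\omega_1,\dots,\omega_N)$ with an arbitrary joint law that does not depend on the data. The CS holds $\omega_0$ and client $n$ holds $\omega_n$. The keys include all private coins. They also specify public groups $\mathcal G_1,\dots,\mathcal G_G\subseteq[N]$, which may overlap.

Client $n$ sends to each of its groups a message computed from $(x_n,\omega_n)$. For each group $g$, the CS receives a prescribed function $y_g$ of the messages sent to that group, such as their sum or their unordered list. Ordinary messages correspond to groups of size one. The CS applies a decoder $\varphi$ to its view
$$V=(\omega_0,y_1,\dots,y_G).$$

Two inputs are neighbors if they differ at one client. The protocol is *$\rho$-zero-concentrated differentially private* ($\rho$-zCDP) [20] if the laws $P,Q$ of $V$ on any two neighbors have Rényi divergence $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$. It is *$(\varepsilon,\delta)$-DP* if $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. For privacy against a coalition, the vectors and keys of the colluding clients are added to $V$.

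We use three standard facts [20]. Post-processing preserves zCDP. The parameters add under adaptive composition. Shifting $\mathcal N(0,\sigma^2I)$ by $u$ gives divergence $\alpha\|u\|^2/(2\sigma^2)$. Moreover, the case $\alpha=2$ and the Cauchy–Schwarz inequality give
$$|\mathbb E_PZ-\mathbb E_QZ|\le\sqrt{(e^{2\rho}-1)\,\mathbb E_QZ^2},\qquad e^{2\rho}-1\le7\rho. \tag{1}$$

### B. Dropouts and Byzantine attacks

A set of at most $B$ faulty clients is fixed before the keys are drawn. Let $\mathcal R$ be the set of the other, regular, clients. As in [1], a group is *contaminated* if it contains a faulty client.

Under *dropouts*, the value of each contaminated group is erased. This is what happens to a missing message, or to a masked sum with a missing term. Under *Byzantine attacks*, each such value may be erased or replaced arbitrarily. The attacker knows the groups, all data, and all client keys, but not the private part of $\omega_0$. In either case, the risk is
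$$\mathcal E=\sup\ \mathbb E\|\varphi-\bar x_{\mathcal R}\|^2,$$
where the supremum is over data, faulty sets and attacks. Projection onto $\mathbb B$ cannot increase the risk, so in lower bounds we assume $\varphi\in\mathbb B$.

## III. Byzantine Resilient Private Aggregation

In this section, we construct the group protocol and then bound its privacy loss and its risk.

### A. Algorithm development

Fix $\beta\in(0,1)$ and set
$$\ell=\log(4N/\beta),\qquad G=\max\{1,\lfloor N/(16\ell)\rfloor\},\qquad m=N/G\le32\ell .$$
Client $n$ is assigned two independent uniform groups $a_n,b_n\in[G]$. Let $d_g$ count the occurrences of $g$ among these $2N$ choices. With $e_g$ the standard basis of $\mathbb R^G$, define
$$h_n=\tfrac12(e_{a_n}+e_{b_n}),\qquad v_n=e_{a_n}-e_{b_n},\qquad L_{\mathcal H}=\sum_{n\in\mathcal H}v_nv_n^\top .$$
Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. The assignment is redrawn until
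$$\max_gd_g\le4m\qquad\text{and}\qquad L_{[N]}\succeq\tfrac m2\,\Pi . \tag{2}$$

Each client draws two independent noise vectors
$$w_n\sim\mathcal N(0,\nu^2I_p),\quad z_n\sim\mathcal N(0,\tau^2I_p),\qquad \nu^2=\frac8{\rho N},\quad\tau^2=\frac{16}{\rho m}. \tag{3}$$
The small noise $w_n$ protects the overall sum. The noise $z_n$ is added in one group and subtracted in the other, so it protects the group sums and cancels in their total. Noise that a client cancels itself is also used in [9], privacy arguments based on graph connectivity appear in [7], [8], and sparse random graphs are used against collusion in [23].

At most $k=2B$ groups are contaminated. The CS should discard only about this many, because every discarded group leaves uncancelled noise behind. It replaces erased values by zero and scores each $S\subseteq[G]$ by
$$\Lambda(S)=\max_{J\subseteq S,\ |J|\le k}\Big\|\sum_{g\in J}y_g\Big\|. \tag{4}$$
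This is a version of the resilience criterion of [21].

> **Algorithm 1: Private aggregation over two random groups per client**
>
> 1. Draw the assignment $(a_n,b_n)_{n\in[N]}$ subject to (2).
> 2. Client $n$ draws $w_n,z_n$ as in (3). It contributes $(x_n+w_n)/2+z_n$ to group $a_n$ and $(x_n+w_n)/2-z_n$ to group $b_n$.
> 3. The CS receives the sum $y_g$ of each group.
> 4. Among the sets that omit at most $k$ groups, it finds a minimizer $\hat S$ of (4).
> 5. It outputs $\frac1N\sum_{g\in\hat S}y_g$.

Exhaustive search in step 4 takes time exponential in $B$. A polynomial-time alternative, in the spirit of [22], solves the semidefinite program
$$\min\Big\{\Big\|\sum_g\lambda_gy_gy_g^\top\Big\|_{\rm op}:\ \lambda\in[0,1]^G,\ \sum_g(1-\lambda_g)\le k\Big\} \tag{5}$$
and outputs $\frac1N\sum_g\lambda_gy_g$.

### B. Privacy and error analysis

**Theorem 1.** *Algorithm 1 has the following properties.*

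*(i) It is $\rho$-zCDP. For any fixed coalition of the CS and at most $N/2$ clients, it is $\rho$-zCDP for all other clients with probability at least $1-\beta$ over the assignment.*

*(ii) Its Byzantine risk satisfies*
$$\mathcal E\le C\,\frac{(B+1)p+B^2\ell^2}{\rho N^2}.$$

*(iii) With the rule (5), the same bound holds with $BN\ell$ in place of $B^2\ell^2$.*

The first term accounts for the noise in the total and the noise left by the discarded groups. The second accounts for the shift that the attackers can cause without being discarded. No similarity between the client vectors is assumed. The first term dominates when $p\ge B\ell^2$, or when $p\ge N\ell$ for the rule (5). We show next that no protocol can reduce it.

## IV. Optimal Error of One-Round Protocols

### A. Resampling the surviving clients

For $A\subseteq[N]$, let $V_A$ be obtained from $V$ by erasing all groups not contained in $A$. This is the view that the CS would have if the clients outside $A$ dropped out, and it does not depend on their vectors. A CS that receives everything can therefore run its decoder on as many sets $A$ as it likes. Repeated evaluation of this kind is a known feature of non-interactive computation [18].

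Comparing the outputs on two sets gives a very noisy estimate of an individual vector. We instead average over many random sets that contain client $n$, and subtract the average over sets that omit it. For $A$ uniform among the subsets of size $R$ and a vector-valued function $F(A)$, define
$$\partial_nF=\mathbb E[F(A)\mid n\in A]-\mathbb E[F(A)\mid n\notin A].$$
The second term is taken to be zero when $B=0$. The following elementary inequality, of the type used for the jackknife [24], is the source of the factor $B+1$.

**Lemma 2.** *With $\kappa=\dfrac{4N}{R(B+1)}$,*
$$\frac1N\sum_{n=1}^N\|\partial_nF\|^2\le\kappa\,\mathbb E\|F(A)\|^2 .$$

Applied to the decoding error, the lemma yields an estimate of a typical $x_n$ with squared error $O(NR\,\mathcal E/(B+1))$. Privacy prevents this estimate from being accurate.

### B. Minimax analysis

**Theorem 3.** *The dropout risk of every $\rho$-zCDP one-round protocol satisfies*
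$$\mathcal E\ge c\,\min\Big\{1,\ \frac{(B+1)\,p}{\rho\,N(N-B)}\Big\}. \tag{6}$$
*For $(\varepsilon,\delta)$-DP with $0<\varepsilon\le1$ and $\delta\le1/4$, the bound holds with $\varepsilon^2+\delta p$ in place of $\rho$. In this case, privacy is needed only for tests that run the decoder on $2N$ erased views and compare an affine function of the outputs with a threshold.*

For $\delta\le1/N^2$, one may simply replace $\rho$ by $\varepsilon^2$ and halve $c$. The tests in the theorem are efficient whenever the decoder is, so restricting the CS to efficient computation does not avoid the bound. No collusion is needed either.

With a recovery round, the error $O(p/(\rho N^2))$ is achievable despite a constant fraction of dropouts [3], [4]. By Theorem 3, a one-round protocol facing the same dropouts is no better, up to a constant, than independent local noise.

Theorems 1 and 3 show that Algorithm 1 is optimal when $p\ge B\ell^2$, unless the trivial output $0$ already is. For smaller $p$, the attackers' control over their own noise becomes significant, as it does under local privacy [13]. We remove this control by hiding the noise from the clients, an idea used in [27], and by authenticating the admissible messages with random tags [28].

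**Theorem 4.** *Over all $\rho$-zCDP one-round protocols, the minimax risks under dropouts and under Byzantine attacks satisfy, up to absolute constants,*
$$\mathcal E^\star_{\rm drop}\asymp\min\Big\{1,\frac{(B+1)p}{\rho N(N-B)}\Big\},\qquad
\mathcal E^\star_{\rm Byz}\asymp\min\Big\{1,\frac{(B+1)p}{\rho N^2}\Big\}+\frac{B^2}{N^2}.$$
*Both upper bounds are attained with privacy against arbitrary coalitions.*

The dropout rate is the one achieved in [11], which is thus optimal in order among all one-round protocols. The Byzantine protocol behind Theorem 4 uses predistributed keys of size exponential in $p$. Its purpose is to complete the characterization in the range that Algorithm 1 does not cover.

## V. Training with Dropouts in Every Round

A training algorithm queries the same data many times and adapts its queries. We show that this freedom does not remove the loss.

Consider $T$ rounds. In round $t$, the CS uses everything it has received to choose a $\rho_t$-zCDP one-round protocol. This choice includes the model that it broadcasts. The budgets are fixed and satisfy $\sum_t\rho_t\le\rho$. Keys are drawn afresh in each round, and the clients retain nothing but their data. The CS receives $V^t_{A_t}$, where $V^t$ is the complete view of round $t$ and $A_t$ is an independent uniform set of $R$ clients.

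We take the losses $f_n(w)=\frac12\|w-x_n\|^2$, whose average is minimized at $w^\star=\bar x_{[N]}$.

**Theorem 5.** *For every $T$ and every such algorithm, there are data in $\mathbb B$ for which the final model $\hat w$ satisfies*
$$\mathbb E\|\hat w-w^\star\|^2\ge\min\Big\{\frac1{12},\ \frac{(B+1)\,p}{252\,\rho\,N(N-B)}\Big\}.$$

The bound does not depend on $T$, the step sizes, or the way noise is correlated within a round. It concerns a faulty set that is redrawn in every round, as with fading links. A fixed set of failed clients could instead be identified and excluded.

## VI. Conclusion

We have determined the minimax error of one-round private averaging under dropouts and Byzantine attacks. Tolerating $B$ faults multiplies the privacy error by $B+1$, and in high dimension this is achieved by robust aggregation of random group sums. Two questions remain. One is whether the bound of Theorem 1(ii) can be attained in polynomial time. The other is the exact dependence on $\delta$ under $(\varepsilon,\delta)$-DP, where converting our upper bounds leaves a factor $\log(1/\delta)$.

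## Appendix

### A. Proof of Theorem 1

We use the following matrix Chernoff bound.

**Lemma 6** ([29])**.** *Let $X_i$ be independent positive semidefinite matrices of dimension $d$ with $\|X_i\|_{\rm op}\le r$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$. Then $\Pr[\lambda_{\min}(\sum_iX_i)\le\mu/2]\le d\,e^{-\mu/(8r)}$.*

*The assignment.* If $G=1$, then $\Pi=0$ and all conditions below are trivial. Otherwise $m\ge16\ell$. Fix $\mathcal H\subseteq[N]$ with $|\mathcal H|\ge N/2$. Before conditioning on (2), we have $\mathbb Ev_nv_n^\top=(2/G)\Pi$ and $\|v_n\|^2\le2$. Lemma 6 on the range of $\Pi$ shows that
$$L_{\mathcal H}\succeq\tfrac m2\,\Pi \tag{7}$$
fails with probability at most $Ge^{-m/16}\le\beta/4$.

Each $d_g$ is binomial with mean $2m$, so $\Pr[\max_gd_g>4m]\le Ge^{-2m/3}\le\beta/4$. Hence (2) has probability at least $1/2$. Conditionally on (2), inequality (7) fails with probability at most $\beta$.

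*Privacy.* Without faults, the group sums are the rows $y_g^*$ of
$$Y^*=\sum_nh_n(x_n+w_n)^\top+\sum_nv_nz_n^\top .$$
Let $\mathcal H$ be the set of non-colluding clients. Fix an assignment satisfying (7), which is automatic for $\mathcal H=[N]$, and fix the noise of the colluders.

For $n\in\mathcal H$, put $r=h_n-\frac1{|\mathcal H|}\sum_{i\in\mathcal H}h_i$. This is a difference of probability vectors, so $\Pi r=r$ and $\|r\|^2\le2$. With $L_{\mathcal H}^+$ the pseudoinverse, the numbers $t_i=v_i^\top L_{\mathcal H}^+r$ satisfy
$$\sum_{i\in\mathcal H}t_iv_i=r,\qquad\sum_{i\in\mathcal H}t_i^2=r^\top L_{\mathcal H}^+r\le\frac4m .$$
Adding $u$ to $x_n$ therefore changes $Y^*$ exactly as does adding $u/|\mathcal H|$ to $w_i$ and $t_iu$ to $z_i$ for all $i\in\mathcal H$. Since $\|u\|\le2$, the Rényi divergence of order $\alpha$ is at most
$$\frac{\alpha\|u\|^2}2\Big(\frac1{|\mathcal H|\nu^2}+\frac4{m\tau^2}\Big)\le2\alpha\Big(\frac\rho4+\frac\rho4\Big)=\alpha\rho .$$
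This proves (i).

*Accuracy.* Let $S_0$ be the set of uncontaminated groups, and let $\Lambda^*=\max_{|J|\le k}\|\sum_{g\in J}y_g^*\|$. The set $S_0$ is feasible in step 4, so $\Lambda(\hat S)\le\Lambda(S_0)\le\Lambda^*$. We have
$$\sum_{g\in\hat S}y_g-\sum_gy_g^*=\sum_{g\in\hat S\setminus S_0}y_g-\sum_{g\in S_0\setminus\hat S}y_g^*-\sum_{g\notin S_0}y_g^* .$$
Each sum on the right has at most $k$ terms and norm at most $\Lambda^*$. Also, $\sum_gy_g^*=\sum_n(x_n+w_n)$ and $\|\bar x_{[N]}-\bar x_{\mathcal R}\|\le2B/N$. Thus, for every attack,
$$N\|\varphi-\bar x_{\mathcal R}\|\le3\Lambda^*+\Big\|\sum_nw_n\Big\|+2B,\qquad\mathbb E\Big\|\sum_nw_n\Big\|^2=\frac{8p}\rho . \tag{8}$$

By (2), the data contribute norm at most $2m$ to each row of $Y^*$. The columns of the noise part are independent centered Gaussians with covariance
$$\nu^2\sum_nh_nh_n^\top+\tau^2L_{[N]}\preceq\Big(\frac{\nu^2}2+2\tau^2\Big){\rm diag}(d_g)\preceq\sigma^2I,\qquad\sigma^2=\frac{144}\rho .$$
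The noise summed over any $|J|\le k$ rows is therefore isotropic Gaussian, with variance at most $k\sigma^2$ per coordinate.

A standard Gaussian $\Gamma\in\mathbb R^p$ has $\mathbb Ee^{\|\Gamma\|^2/4}=2^{p/2}$. By Jensen's inequality, the maximum of $M$ such squared norms has mean at most $2p+4\log M$, whatever their dependence. There are at most $(G+1)^k\le e^{k\ell}$ sets $J$, so
$$\mathbb E(\Lambda^*)^2\le8k^2m^2+2k\sigma^2(2p+4k\ell).$$
Substituting into (8), with $k=2B$ and $m\le32\ell$, proves (ii).

For (iii), the indicator of $S_0$ is feasible in (5), so the optimal value is at most $\|Y^*\|_{\rm op}^2$. Write
$$\sum_g\lambda_gy_g-\sum_gy_g^*=\sum_{g\notin S_0}\lambda_gy_g-\sum_{g\in S_0}(1-\lambda_g)y_g^*-\sum_{g\notin S_0}y_g^* .$$
Testing against a unit vector and applying Cauchy–Schwarz bounds each term by $\sqrt k\,\|Y^*\|_{\rm op}$. Hence (8) holds with this quantity in place of $\Lambda^*$. A standard Gaussian $G\times p$ matrix has expected squared operator norm at most $C(G+p)$ [30]. It follows that
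$$\mathbb E\|Y^*\|_{\rm op}^2\le8Gm^2+C\sigma^2(G+p)\le C'(p+N\ell)/\rho,$$
which proves (iii). ∎

### B. Proof of Lemma 2

For $B=0$, we have $\partial_nF=F([N])$ and $\kappa=4$. Let $B\ge1$, $q=R/N$, and $\chi_n=\mathbf 1\{n\in A\}-q$. Then $\partial_nF=\mathbb E[\chi_nF]/(q(1-q))$.

The Gram matrix of the $\chi_n$ has diagonal entries $q(1-q)$ and off-diagonal entries $-q(1-q)/(N-1)$. Its norm is $q(1-q)N/(N-1)$. Applying this to each coordinate of $F$ gives
$$\sum_n\|\mathbb E[\chi_nF]\|^2\le\frac{q(1-q)N}{N-1}\,\mathbb E\|F\|^2 .$$
Consequently,
$$\frac1N\sum_n\|\partial_nF\|^2\le\frac{N^2}{RB(N-1)}\,\mathbb E\|F\|^2 .$$
The claim follows from $N\le2(N-1)$ and $B+1\le2B$. ∎

### C. Proof of Theorem 3

Let $\theta$ be uniform on $[-1,1]^p$. Given $\theta$, let $\xi_1,\dots,\xi_N\in\{\pm1\}^p$ have independent entries with $\mathbb E[\xi_n\mid\theta]=\theta$. The data are $x_n=\xi_n/\sqrt p$. We first prove a form of the fingerprinting lemma of [25]. Its combination with a second-moment bound follows [26].

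**Lemma 7.** *Let $\psi$ be a bounded randomized function of $(\xi_n)_{n\in A}$ with $\mathbb E\|\psi-\bar\xi_A\|^2\le p/12$. Then $\sum_{n\in A}\mathbb E\langle\psi,\xi_n-\theta\rangle\ge p/3$.*

*Proof.* The function $g_j(t)=\mathbb E[\psi_j\mid\theta_j=t]$ is a polynomial. Differentiating $\prod_{n\in A}(1+t\xi_{nj})/2$ gives
$$(1-t^2)g_j'(t)=\mathbb E\Big[\psi_j\sum_{n\in A}(\xi_{nj}-t)\ \Big|\ \theta_j=t\Big].$$
Integrating by parts and summing over $j$, the sum in the lemma equals
$$2\mathbb E\langle\theta,\psi\rangle=\frac{2p}3+2\mathbb E\langle\theta,\psi-\bar\xi_A\rangle\ge\frac{2p}3-2\sqrt{\frac p3\cdot\frac p{12}}=\frac p3 .\qquad∎$$

We may assume $\mathcal E\le1/12$. Put $\gamma=\rho$ in the zCDP case and $\gamma=\varepsilon^2+\delta p$ in the other case. For $|A|=R$, let
$$\psi_A=\sqrt p\,\varphi(V_A),\qquad F(A)=\psi_A-\bar\xi_A .$$
Then $\mathbb E\|F(A)\|^2\le p\,\mathcal E$ for every $A$.

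*Step 1: the resampled statistic.* Choose $n$ uniformly. Given $n$, independently draw uniform sets $A_1,\dots,A_N$ of size $R$ containing $n$, and uniform sets $A_1',\dots,A_N'$ of size $R$ omitting $n$. The primed terms are left out when $B=0$. Define
$$\Delta=\frac RN\sum_{i=1}^N\big(F(A_i)-F(A_i')\big),\qquad U=\xi_n+\Delta .$$
The vector $\xi_n$ cancels against its occurrences in the means $\bar\xi_{A_i}$. Thus
$$U=\frac RN\sum_{i=1}^N(\psi_{A_i}-\psi_{A_i'})+b, \tag{9}$$
where $b$ depends only on $n$, the sets, and the vectors of the other clients.

Averaged over the sets, $\Delta$ equals $R\,\partial_nF$. The sampling adds at most $2R^2p\,\mathcal E/N$ to its second moment. Lemma 2 and $R(B+1)\le N^2$ give
$$W:=\mathbb E\|\Delta\|^2\le\Big(R^2\kappa+\frac{2R^2}N\Big)p\,\mathcal E\le\frac{6NR}{B+1}\,p\,\mathcal E . \tag{10}$$

*Step 2: accuracy forces correlation.* Let $Z=\langle U,\xi_n-\theta\rangle$. Given $\theta$, $n$ and the sets, both $b$ and $\psi_{A_i'}$ are independent of $\xi_n$. Hence, with $A$ uniform and independent of $n$, Lemma 7 gives
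$$\mathbb EZ=R\,\mathbb E\big[\langle\psi_A,\xi_n-\theta\rangle\mid n\in A\big]=\mathbb E\sum_{i\in A}\langle\psi_A,\xi_i-\theta\rangle\ge\frac p3 . \tag{11}$$

*Step 3: privacy limits correlation.* Let $U'$ be given by (9) in a run where $\xi_n$ is replaced by a copy $\xi_n'$ that is independent given $\theta$. Put $Z'=\langle U',\xi_n-\theta\rangle$ and $s^2=\mathbb E\|U\|^2=\mathbb E\|U'\|^2$. Given $\theta$ and $n$, the vector $U'$ is independent of $\xi_n$. Therefore
$$\mathbb EZ'=0,\qquad\mathbb EZ'^2\le s^2,\qquad\mathbb EZ^2\le4ps^2,$$
where the last bound uses $\|\xi_n-\theta\|^2\le4p$.

Given $n,\theta,\xi,\xi_n'$ and the sets, $Z$ and $Z'$ are the same affine function of decoder outputs on neighboring inputs. Under zCDP, (1) and Jensen's inequality give $\mathbb EZ\le\sqrt{7\rho}\,s$.

Under $(\varepsilon,\delta)$-DP, for all $t>0$,
$$\Pr[Z>t]\le e^\varepsilon\Pr[Z'>t]+\min\{\delta,\mathbb EZ^2/t^2\}.$$
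Integration gives $\mathbb EZ_+\le e^\varepsilon\mathbb EZ_+'+4\sqrt{\delta p}\,s$. The same argument for the lower tails, with the roles exchanged, gives $\mathbb EZ_-\ge e^{-\varepsilon}\mathbb EZ_-'-2\sqrt\delta\,s$. Since $\mathbb EZ_+'=\mathbb EZ_-'\le s/2$, we obtain $\mathbb EZ\le(\sinh\varepsilon+6\sqrt{\delta p})\,s$. As $\sinh\varepsilon\le1.2\varepsilon$, both cases yield
$$\mathbb EZ\le\sqrt{38\gamma}\,s . \tag{12}$$

*Step 4: comparison of $s$ and $W$.* Fix a coordinate $j$. Condition on $n$, $\theta$, the sets, and all data entries except $\xi_{nj}$. By (9), the event $\{U_j>0\}$ is a test on the view for deciding whether $\xi_{nj}=1$.

Its two error probabilities sum to at least $1/4$. Indeed, Pinsker's inequality gives $1-1/\sqrt2$ under zCDP, and the definition gives $(1-\delta)e^{-\varepsilon}$ under $(\varepsilon,\delta)$-DP. An error implies $|\Delta_j|\ge1$, and each value of $\xi_{nj}$ has conditional probability at least $(1-|\theta_j|)/2$. Thus
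$$\mathbb E\Delta_j^2\ge\frac14\,\mathbb E\,\frac{1-|\theta_j|}2=\frac1{16}.$$
It follows that $W\ge p/16$ and $s\le\sqrt p+\sqrt W\le5\sqrt W$.

Combining this with (10)–(12),
$$\frac{p^2}9\le38\gamma\cdot25\cdot\frac{6NR}{B+1}\,p\,\mathcal E,$$
which proves (6) with $c=10^{-5}$. In the $(\varepsilon,\delta)$ case, Steps 3 and 4 used only the tests described in the theorem. ∎

### D. Proof of Theorem 4

*Lower bounds.* Byzantine clients can drop out, so Theorem 3 applies to both risks. For the remaining term, fix a unit vector $u$ and let the last $R$ clients hold $0$. The first $B$ clients may be regular and hold $u$, or they may be Byzantine and imitate that behavior. The views have the same law, while the targets are $Bu/N$ and $0$. The risk is therefore at least $B^2/(4N^2)$.

*Upper bound for dropouts.* Sending nothing and outputting $0$ has risk at most $1$ in both fault models. For the other term, let $z_0,\dots,z_N$ be independent $\mathcal N(0,(4/\rho)I_p)$ vectors. Client $n$ holds $z_n$ and sends $x_n+z_n$. The CS holds $z_\Sigma=\sum_{n=0}^Nz_n$. Its view is a function of
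$$\Big(x_1+z_1,\ \dots,\ x_N+z_N,\ \sum_nx_n-z_0\Big). \tag{13}$$
This is a Gaussian mechanism with squared sensitivity at most $8$, so it is $\rho$-zCDP. A colluder's key is determined by its vector and its message, so coalitions learn nothing more.

If the set $A$ of survivors has size $a\ge R$, the CS outputs $\frac1a\sum_{n\in A}(x_n+z_n)-z_\Sigma/N$. This is unbiased for $\bar x_A$, with squared error
$$\frac{4p}\rho\Big(\frac{N-a}{aN}+\frac1{N^2}\Big)\le\frac{4(B+1)p}{\rho NR}.$$

*The authenticated protocol.* Let $\eta=1/(N\lceil\sqrt p\rceil)$ and $\mathcal X=\eta\mathbb Z^p\cap\mathbb B$. Let $\mathbb G$ be the finite group $\eta\mathbb Z^p/4N\mathbb Z^p$. Client $n$ rounds each coordinate toward zero and obtains $\tilde x_n\in\mathcal X$ with $\|\tilde x_n-x_n\|\le1/N$.

Draw $z_0,\dots,z_N$ as above and round them to the nearest points of $\eta\mathbb Z^p$. They remain independent and centered, with $\mathbb E\|z_n\|^2\le9p/\rho$. Let $z_\Sigma$ be their sum. Independently draw uniform masks $r_n\in\mathbb G$ and uniformly random functions ${\rm tag}_n:\mathbb G\to[N^3]$.

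The CS holds $z_\Sigma$ and all pairs $(r_n,{\rm tag}_n)$. Client $n$ holds $K_n=z_n+r_n\in\mathbb G$ and the values of ${\rm tag}_n$ on $K_n+\mathcal X$. It sends $u_n=\tilde x_n+K_n$ together with ${\rm tag}_n(u_n)$.

Let $A$ be the set of clients whose messages carry a correct tag. The CS computes
$$\sum_{n\in A}(u_n-r_n)-z_\Sigma\in\mathbb G, \tag{14}$$
takes its representative in $[-2N,2N)^p$, divides by $N$, and projects onto $\mathbb B$.

*Privacy.* The view is generated from the independent pairs $(r_n,{\rm tag}_n)$ and the rounded output of (13) on the inputs $\tilde x_n$. It is therefore $\rho$-zCDP. Again, the key of a colluder is a function of its vector and the view.

*Accuracy.* Call a message a forgery if it is accepted although $u_n\notin K_n+\mathcal X$. The tag of such a point is uniform given the attacker's knowledge. A forgery thus occurs with probability at most $B/N^3$ and contributes at most $4/N^2$ to the risk.

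Because the masks are uniform, the family $(K_n,{\rm tag}_n)_n$ is independent of $(z_0,\dots,z_N)$. So are the transmitted messages, the set $A$, and the event of a forgery. Without a forgery, (14) equals $X-\zeta$ in $\mathbb G$, where
$$X=\sum_{n\in A}x_n',\qquad\zeta=z_0+\sum_{n\in[N]\setminus A}z_n .$$
Here $x_n'\in\mathcal X$, and $x_n'=\tilde x_n$ for regular clients. All regular clients belong to $A$, so
$$\|X/N-\bar x_{\mathcal R}\|\le\frac{2B+1}N,\qquad\mathbb E\|\zeta\|^2\le\frac{9(B+1)p}\rho .$$

Finally, $|X_j|\le N$ for every $j$. If $|\zeta_j|<N$, coordinate $j$ of the representative equals $X_j-\zeta_j$. Otherwise it differs from $X_j$ by at most $3N\le3|\zeta_j|$. The representative is thus within $3\|\zeta\|$ of $X$, and the risk is at most $C((B+1)p/\rho+B^2)/N^2$. ∎

### E. Proof of Theorem 5

Let $\mathcal E$ be the worst-case error over the data in $\{\pm1/\sqrt p\}^p$. We may assume $\mathcal E\le1/12$ and $\hat w\in\mathbb B$. Use the prior of Appendix C and put $\psi=\sqrt p\,\hat w$. Lemma 7 gives
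$$\sum_{n=1}^N\mathbb E\langle\psi,\xi_n-\theta\rangle\ge\frac p3 . \tag{15}$$

Let $H_0$ contain the coins of the CS, and let $H_t=(H_{t-1},A_t,V^t_{A_t})$. Fix $n$, and obtain $\xi'$ from $\xi$ by redrawing $\xi_n$ given $\theta$. Condition for now on $\theta,\xi,\xi'$, and put $u=\xi_n-\theta$. Write $P$ and $P'$ for the laws of the run on $\xi$ and $\xi'$. Define the martingale differences
$$F_t=\mathbb E_{P'}[\psi\mid H_t]-\mathbb E_{P'}[\psi\mid H_{t-1}].$$
They are also defined $P$-almost surely, since zCDP implies absolute continuity. The law of $H_0$ does not depend on the data, so
$$\mathbb E_P\psi-\mathbb E_{P'}\psi=\sum_t\mathbb E_PF_t .$$

Given $H_{t-1}$, regard $F_t$ as a function of the set $A_t$ and the complete view $V^t$. Let $\partial_n$ act on the set with the view held fixed. Let $Q,Q'$ be the conditional laws of $V^t$ under $P,P'$. The conditional mean of $F_t$ under $P'$ is zero. For a set $A$ that omits $n$, the law of $V_A^t$ is the same under $Q$ and $Q'$. These two facts give
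$$\mathbb E_P[F_t\mid H_{t-1}]=\frac RN\,(\mathbb E_Q-\mathbb E_{Q'})\,\partial_nF_t .$$
By (1),
$$\big|\mathbb E_P[\langle F_t,u\rangle\mid H_{t-1}]\big|\le\frac RN\sqrt{(e^{2\rho_t}-1)\,\mathbb E_{Q'}\langle\partial_nF_t,u\rangle^2}.$$

By composition, the likelihood ratio of $H_{t-1}$ has second moment at most $e^{2(\rho_1+\dots+\rho_{t-1})}$ under $P'$. Changing measure and applying Cauchy–Schwarz,
$$\mathbb E_P\langle F_t,u\rangle\le\frac RN\sqrt{e^{2(\rho_1+\dots+\rho_{t-1})}(e^{2\rho_t}-1)}\ \sqrt{\mathbb E_{P'}\langle\partial_nF_t,u\rangle^2}.$$
The quantities under the first root telescope to at most $e^{2\rho}-1\le7\rho$. A second application of Cauchy–Schwarz gives
$$\mathbb E_P\langle\psi,u\rangle-\mathbb E_{P'}\langle\psi,u\rangle\le\frac RN\sqrt{7\rho\sum_t\mathbb E_{P'}\langle\partial_nF_t,u\rangle^2}.$$

Now average over $\theta,\xi,\xi'$. Both $P'$ and the functions $F_t$ depend only on $\xi'$. Given $(\theta,\xi')$, the entries of $u$ are independent and centered, with variance at most one. Hence
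$$\mathbb E\langle\psi,\xi_n-\theta\rangle\le\frac RN\sqrt{7\rho\sum_t\mathbb E\|\partial_nF_t\|^2}. \tag{16}$$

Since $\xi'$ has the law of $\xi$, the right side may be evaluated on one run with data from the prior, using the same martingale for all $n$. Orthogonality of its differences gives
$$\sum_t\mathbb E\|F_t\|^2\le\mathbb E\big\|\psi-\mathbb E[\psi\mid\xi]\big\|^2\le p\,\mathcal E .$$
The set $A_t$ is uniform and independent of $(\xi,H_{t-1},V^t)$, so Lemma 2 applies to every $F_t$. Summing (16) over $n$, applying Cauchy–Schwarz, and using (15),
$$\frac p3\le R\sqrt{7\rho\,\kappa\,p\,\mathcal E}.$$
Substituting $\kappa=4N/(R(B+1))$ gives $\mathcal E\ge(B+1)p/(252\rho NR)$. ∎
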